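# Log-average periodogram estimator of the memory parameter with an arbitrary number of epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-average periodogram estimator of the memory parameter $d$ averages the periodograms of $g$ epochs and regresses the logarithm of this average at $m$ low frequencies. Its asymptotic normality is known for stationary Gaussian series and fixed $g$. We prove a central limit theorem in which $g$ may grow arbitrarily fast and $m$ may stay bounded. It covers $-1/2<d<1$ and linear processes with four moments, without tapering or a density assumption. We also find the exact leakage bias. For $0<|d|<1/2$ and $m\to\infty$, under the usual bandwidth condition, the limit theorem can be centred at $d$ if and only if $g=o(m/\log^4m)$. A corrected estimator passes this threshold.

## 1. Introduction

We consider a time series whose spectral density has the semiparametric form
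$$f(\omega)=|\omega|^{-2d}f_\star(\omega),\qquad \omega\in[-\pi,\pi],\quad -1/2<d<1, \tag{1.1}$$
where $f_\star$ is unknown, positive and continuous at zero. When $d\ge1/2$ only the increments are stationary, and $f$ is their spectral density divided by $|1-e^{i\omega}|^2$.

Geweke and Porter-Hudak (1983) estimate $d$ by regressing the log-periodogram on log-frequency. For Gaussian series, asymptotic normality is due to Robinson (1995a) and Hurvich, Deo and Brodsky (1998) when $|d|<1/2$, and to Velasco (1999) when $1/2\le d<3/4$. For linear processes with smooth innovation laws, Velasco (2000) and Faÿ (2010) studied tapered versions.

Reisen, Moulines, Soulier and Franco (2007, 2010), hereafter RMSF, split the sample into $g$ epochs of length $n$ and run the regression on the average of the $g$ periodograms. This is the closest earlier work, and we use the numbering of its 2007 version. Its main result, Theorem 4, states that
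$$\sqrt m\,(\hat d-d)\Rightarrow N(0,\psi'(g)/4)$$
for Gaussian series, $|d|<1/2$ and **fixed** $g$. Here $\psi$ is the digamma function. Increasing $g$ saves both storage and variance, so one would like to know how large $g$ can be. The fixed-$g$ theory cannot say, because averaging reduces the variance but not the bias of the low-frequency ordinates.

We answer this question in three steps.

1. We prove asymptotic normality, with explicit variance, whenever $gm\to\infty$. There is no upper limit on $g$. Non-Gaussian innovations, including discrete ones, are allowed when $g\ge2$. The range $3/4\le d<1$ is allowed when $g\to\infty$.
2. We compute the leakage bias and obtain the necessary and sufficient condition on $g$ for the conclusion of RMSF.
3. We remove this bias. For $0\le d<1$ and $f_\star$ of smoothness $\beta<1+2d$, the corrected estimator attains the rate $N^{-\beta/(2\beta+1)}$, where $N=gn$, using only two frequencies.

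The bias of the low-frequency ordinates was identified by Künsch (1986), Hurvich and Beltrão (1993) and Hurvich and Ray (1995). Lieberman (2001) gave a finite-sample formula for the bias of the Gaussian single-epoch regression. Ould Haye and Philippe (2025) use epoch periodograms at finitely many frequencies for testing. Our correction is a form of indirect inference (Gouriéroux, Monfort and Renault, 1993). Fitting the expected periodogram in place of the spectral density is also the idea of Sykulski et al. (2019) and Astfalck, Sykulski and Cripps (2023). To our knowledge, the limit theory of the RMSF estimator for unbounded $g$ is new.

Section 2 gives the second-order properties of the averaged periodogram. Section 3 states the results on estimation. Sections 4 to 7 contain the proofs.

**Notations.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm and $d_-=\max(-d,0)$. The positive constants $c,C$ may depend on the model, but not on $n,m,g$ or on frequency indices. Throughout, $n$ is large and
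$$2\le m=O(n^{1-\varepsilon})\quad\text{for some }\varepsilon>0 .$$

## 2. Second-order properties of the averaged periodogram

We make the following assumptions.

**(A1)** $X_t-X_{t-1}=\sum_{j\in\mathbb Z}b_j\epsilon_{t-j}$ with real square-summable $b_j$. The $\epsilon_t$ are independent, with mean 0, variance 1 and $\sup_tE\epsilon_t^4<\infty$. With $A(\omega)=(1-e^{-i\omega})^{-1}\sum_jb_je^{-ij\omega}$, the function $f=|A|^2/2\pi$ satisfies (1.1).

**(A2)** There are $\beta\in(0,2]$ and $\Omega_0\in(0,\pi]$ such that
$$|f_\star(\omega)-f_\star(0)|\le C\omega^\beta\quad(0<\omega\le\pi),\qquad |f_\star(\omega)-f_\star(\omega')|\le C\frac{|\omega-\omega'|}{\min(\omega,\omega')}\quad(0<\omega,\omega'\le\Omega_0).$$

Every model in Theorem 4 of RMSF has a version satisfying these assumptions. The *Gaussian case* is the case of Gaussian $\epsilon_t$.

For $\omega_k=2\pi k/n$ and $0\le\ell<g$, put
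$$D_{\ell,k}=(2\pi n)^{-1/2}\sum_{t=1}^nX_{t+\ell n}e^{-i(t-1/2)\omega_k},\qquad \bar I_k=\frac1g\sum_{\ell=0}^{g-1}|D_{\ell,k}|^2 .$$
The half-integer phase does not affect $\bar I_k$. Define
$$Z_k=(2/E\bar I_k)^{1/2}(\operatorname{Re}D_{\ell,k},\operatorname{Im}D_{\ell,k})_{0\le\ell<g}\in\mathbb R^{2g},\qquad \Sigma_{jk}=EZ_jZ_k^\top,$$
and $Q_k=\bar I_k/E\bar I_k=|Z_k|^2/2g$. For $1\le j\le k$, let
$$\rho_{jk}=\rho_{kj}=\log(2k)\,j^{-|d|}k^{|d|-1}+(jk)^{d-1}.$$

**Theorem 1.** *Under (A1) and (A2), for all $g\ge1$ and $1\le j,k\le m$,*
$$\|\Sigma_{jk}-\delta_{jk}I_{2g}\|\le C\rho_{jk}.$$

*Proof.* See Section 4.

Theorem 2 of RMSF bounds individual entries of $\Sigma_{jk}$ by quantities that are not summable over the lag between epochs. The point of Theorem 1 is that it is uniform in $g$.

For nonzero integers $j,k$ and $0<|x|<1/2$, put
$$S_{jk}(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{u\in x+\mathbb Z}\frac{|u|^{-2d}}{(u-j)(u-k)}.$$
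For $k\ge1$, put
$$\sigma_k^2(d)=\int_{-1/2}^{1/2}S_{kk}=\int_{\mathbb R}\frac{|u|^{-2d}\sin^2\pi u}{\pi^2(u-k)^2}\,du,\qquad L_k(d)=k^{2d}\sigma_k^2(d).$$
These are finite for $-1/2<d<3/2$. The factor $L_k(d)$ is the limiting relative mean found by Hurvich and Beltrão.

**Theorem 2.**

*(i) Under (A1) and (A2), uniformly in $1\le k\le m$,*
$$E\bar I_k=f_\star(0)\,\omega_k^{-2d}L_k(d)\left[1+O\big((k/n)^\beta+k^{2d}n^{-1-2d}\log n\big)\right].$$

*(ii) For $-1/2<d<3/2$ and $d\ne1/2$,*
$$L_k(d)=1+\frac{d\tan\pi d}{\pi k}-\frac{(2\pi k)^{2d-2}}{\Gamma(2d)\cos\pi d}J_k(d), \tag{2.1}$$
*where*
$$J_k(d)=\int_0^\infty ye^{-y}\operatorname{Re}\Big(1+\frac{iy}{2\pi k}\Big)^{2d-1}dy=1+O(k^{-2}).$$
*Moreover, $L_k(1/2)=1+\log k/(\pi^2k)+O(1/k)$.*

*(iii) For $1\le j<k$, the ratio $\sigma_k^2(d)/\sigma_j^2(d)$ has a strictly negative derivative on $[0,1]$.*

*Proof.* See Section 5.

## 3. Log-periodogram regression with any number of epochs

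The estimator of RMSF is
$$\hat d=\sum_{k=1}^ma_k\log\bar I_k,\qquad a_k=\frac{\nu_k}{2\sum_{j=1}^m\nu_j^2},\qquad \nu_k=\frac{\log m!}{m}-\log k .$$
We set $\hat d=0$ if some $\bar I_k$ vanishes. Since $\sum a_k=0$ and $-2\sum a_k\log k=1$, we may define
$$d_n^\circ=\sum_{k=1}^ma_k\log E\bar I_k,\qquad \theta_m(d)=\sum_{k=1}^ma_k\log\sigma_k^2(d)=d+\sum_{k=1}^ma_k\log L_k(d).$$
Neither quantity depends on $g$. Put
$$V_m(d)=\sum_{j,k=1}^m\frac{a_ja_k}{\sigma_j^2(d)\sigma_k^2(d)}\int_{-1/2}^{1/2}\big(S_{jk}^2+S_{j,-k}^2\big),\qquad s_n^2=\psi'(g)V_m(d),$$
$$e_n=(m/n)^\beta+m^{2d}n^{-1-2d}\log n .$$
The second term of $e_n$ is always $o(1/m)$. The sequences $m=m_n$ and $g=g_n$ are subject to the following condition.

**(A3)** $gm\to\infty$. If $d\ge3/4$, then $g\to\infty$. Outside the Gaussian case, $g\ge2$ and $m^{4d-1}=O(n^{1-\varepsilon})$.

The last requirement is automatic when $d\le1/2$. Our main result is the following.

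**Theorem 3.** *Assume (A1)–(A3).*

*(i) As $n\to\infty$,*
$$\frac{\hat d-d_n^\circ}{s_n}\Rightarrow N(0,1).$$
*In the Gaussian case, also $E\hat d=d_n^\circ+o(s_n)$ and $\operatorname{Var}\hat d\sim s_n^2$.*

*(ii) We have $d_n^\circ=\theta_m(d)+O(e_n)$ and $\theta_m(0)=0$. As $m\to\infty$,*
$$\theta_m(d)-d\sim\begin{cases}\dfrac{d\tan\pi d}{4\pi}\,\dfrac{\log^2m}{m},&0<|d|<1/2,\\[2mm] \dfrac{\log^3m}{12\pi^2m},&d=1/2,\\[2mm] \dfrac{(1-d)(2\pi m)^{2d-2}}{(2d-1)^2\,\Gamma(2d)\,|\cos\pi d|},&1/2<d<1.\end{cases}$$

*(iii) $V_m(d)>0$ for every $m\ge2$. As $m\to\infty$, $V_m(d)\sim1/(4m)$ if $d<3/4$. If $d\ge3/4$, then*
$$V_m(d)\sim\frac1{4m}+\frac{2(1-d)^2}{(2d-1)^4}\,m^{4d-4}\int_{-1/2}^{1/2}\varphi^2,\qquad \varphi(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{u\in x+\mathbb Z}|u|^{-2d}.$$

*Proof.* See Section 6.

For fixed $g$, Gaussian data, $|d|<1/2$ and $m^{2\beta+1}/n^{2\beta}\to0$, this gives Theorem 4 of RMSF. In the Gaussian case it also gives $E(\hat d-d)^2\sim(d_n^\circ-d)^2+s_n^2$ for all sequences satisfying (A3). Part (ii) identifies the leakage bias, which the fixed-$g$ theory bounds by $O(\log^3m/m)$. The theorem makes no claim for non-Gaussian data with $g=1$, or for $d\ge3/4$ with bounded $g$.

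Write $N=gn$ for the sample size and $M=gm$ for the effective bandwidth. The usual bandwidth condition is
$$M^{2\beta+1}/N^{2\beta}=gm\,(m/n)^{2\beta}\to0. \tag{3.1}$$

**Theorem 4.** *Assume (A1)–(A3), (3.1), $m\to\infty$, $d<3/4$ and $d\neq0$. Then*
$$\sqrt{4m/\psi'(g)}\,(\hat d-d)\Rightarrow N(0,1)$$
*if and only if*
$$g=\begin{cases}o(m/\log^4m),&0<|d|<1/2,\\ o(m/\log^6m),&d=1/2,\\ o(m^{3-4d}),&1/2<d<3/4.\end{cases}$$

*Proof.* See Section 7.

For $0<|d|<1/2$, the condition is equivalent to $g=o(\sqrt M/\log^2M)$. To go further, we invert $\theta_m$, which can be computed from (2.1).

We show in Section 7 that $\theta_m'>0$ on $[0,1]$ for every $m\ge2$. Let $\mathcal I_m$ be the largest open subinterval of $(-1/2,3/2)$ that contains $[0,1]$ and on which $\theta_m'>0$. Define $\tilde d\in\mathcal I_m$ by
$$\theta_m(\tilde d)=\hat d,$$
and put $\tilde d=\hat d$ if there is no solution.

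**Theorem 5.** *Assume (A1)–(A3), and $m\to\infty$ if $d<0$. Then $\tilde d-d=O_P(s_n+e_n)$. If $e_n=o(s_n)$, then*
$$\theta_m'(d)\,(\tilde d-d)/s_n\Rightarrow N(0,1).$$
*Moreover, $\theta_m'(d)\to1$ as $m\to\infty$.*

*Proof.* See Section 7.

If $\beta<1+2d$, then $e_n=O((M/N)^\beta)$, and we obtain the following.

**Corollary 6.** *Assume (A1)–(A3), (3.1) and $\beta<1+2d$.*

*(i) If $d<3/4$ and $m\to\infty$, then $\sqrt{4m/\psi'(g)}(\tilde d-d)\Rightarrow N(0,1)$. In particular, $\sqrt M(\tilde d-d)\Rightarrow N(0,1/4)$ whenever $g\to\infty$.*

*(ii) If $0\le d<1$ and $m\ge2$ is fixed, then $\sqrt g(\tilde d-d)\Rightarrow N(0,V_m(d)/\theta_m'(d)^2)$.*

*In both cases, if (3.1) is replaced by $M\asymp N^{2\beta/(2\beta+1)}$, then $\tilde d-d=O_P(N^{-\beta/(2\beta+1)})$.*

The variance $1/4$ is that of the local Whittle estimator with bandwidth $M$ (Robinson, 1995b). The last rate is the minimax rate of the stationary Gaussian model (Giraitis, Robinson and Samarov, 1997). With $m=2$, it is reached in one pass by updating two complex and two real sums.

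When $\beta\ge1+2d$, the second term of $e_n$ may matter. It comes from frequencies far from zero. At the end of Section 7 we show that, for $d\ne0$ and $m\to\infty$, it is sharp up to the logarithm, whatever function replaces $\theta_m$.

## 4. Proof of Theorem 1

For $1\le|k|\le m$ and $|u|<n/2$, define
$$h_k(u)=\frac{\sin\pi u}{n\sin(\pi(u-k)/n)}=\frac{e^{-i\pi u}}n\sum_{t=1}^ne^{2\pi i(t-1/2)(u-k)/n}.$$
For $0<|x|<1/2$, the set $\Lambda_x=(x+\mathbb Z)\cap(-n/2,n/2)$ has $n$ points. Since $|u-k|\le3n/4$, the two expressions for $h_k$ give, respectively,
$$|h_k(u)|\le C\frac{\min(1,|u|)}{1+|u-k|},\qquad \sum_{u\in\Lambda_x}h_j(u)h_k(u)=\delta_{jk}. \tag{4.1}$$
For a function $G$, write $S^G_{jk}(x)=\sum_{u\in\Lambda_x}G(u)h_j(u)h_k(u)$.

Put
$$F(u)=|u|^{-2d}f_\star(2\pi u/n)/f_\star(0),\qquad Y_{\ell,k}=\{f_\star(0)(2\pi/n)^{-2d}\}^{-1/2}D_{\ell,k}.$$
Then $Y_{\ell,-k}=\overline{Y_{\ell,k}}$. The coefficients of the $X_t$ in $D_{\ell,k}$ sum to zero, so summation by parts and (A1) give
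$$Y_{\ell,k}=\sum_{t\in\mathbb Z}c_k(t-\ell n)\epsilon_t,\qquad c_k(t)=n^{-1/2}\int_{-n/2}^{n/2}\alpha(u)h_k(u)e^{-2\pi iut/n}du. \tag{4.2}$$
Here $\alpha(u)=e^{i\pi u(1+1/n)}A(2\pi u/n)\{2\pi f_\star(0)(2\pi/n)^{-2d}\}^{-1/2}$, so that $|\alpha|^2=F$. Parseval's identity yields
$$E\,Y_{\ell,j}\overline{Y_{\ell',k}}=\int_{-1/2}^{1/2}S^F_{jk}(x)e^{2\pi ix(\ell-\ell')}dx. \tag{4.3}$$
Thus $S^F$ is the spectral density matrix of the Fourier coefficients, viewed as a sequence indexed by the epoch. We bound it by splitting the frequency range as in Robinson (1995a).

**Lemma 7.** *Let $-1/2<\gamma<1$. Let $G$ be even, with $0\le G(u)\le C|u|^{-2\gamma}$ and*
$$|G(u)-G(k)|\le Ck^{-2\gamma-1}|u-k|\qquad(1\le k\le m,\ k/2\le u\le2k).$$
*Then, for $1\le|j|\le|k|\le m$ and uniformly in $x$,*
$$|S^G_{jk}(x)-G(k)\delta_{jk}|\le C\left\{\frac{\log(2|k|)}{|k|}\max(|j|^{-2\gamma},|k|^{-2\gamma})+\frac1{|jk|}\right\}.$$

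*Proof.* Since $h_{-k}(-u)=h_k(u)$, we may assume $k>0$. Put $p=|j|$ and $B=\max(p^{-2\gamma},k^{-2\gamma})$. By (4.1), the quantity to be bounded is
$$\sum_{u\in\Lambda_x}\{G(u)-G(k)\}h_j(u)h_k(u).$$

For $|u|\le p/2$, we have $|h_jh_k|\le C\min(1,u^2)/(pk)$. These terms contribute at most
$$\frac C{pk}\big\{1+p^{1-2\gamma}\log(2p)+pk^{-2\gamma}\big\}.$$

For $p/2<|u|\le2k$, we have $|G(u)-G(k)||h_k(u)|\le CB/k$. This follows from the Lipschitz bound when $u\ge k/2$, and from $|u-k|\ge k/2$ otherwise. Since $\sum_{|u|\le2k}|h_j(u)|\le C\log(2k)$, these terms contribute at most $CB\log(2k)/k$.

For $|u|>2k$, we have $|h_jh_k|\le Cu^{-2}$. These terms contribute at most $Ck^{-2\gamma-1}$. ∎

*Proof of Theorem 1.* By (A2), $F$ satisfies the hypotheses of the lemma with $\gamma=d$, and $F(u)\ge c|u|^{-2d}$ for $0<|u|\le2m$. Put
$$\sigma_{n,k}^2=E|Y_{0,k}|^2=\int_{-n/2}^{n/2}Fh_k^2.$$
Integration over $|u-k|\le1/2$ and the lemma give, for $k\ge1$,
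$$\sigma_{n,k}^2\ge ck^{-2d},\qquad |\sigma_{n,k}^2-F(k)|\le Ck^{-2d}\rho_{kk}. \tag{4.4}$$
Hence $R_{jk}=S^F_{jk}/(\sigma_{n,j}\sigma_{n,k})$ satisfies
$$\sup_x|R_{jk}(x)-\delta_{jk}|\le C\rho_{|j||k|}. \tag{4.5}$$
The map $(Y,\overline Y)\mapsto\sqrt2(\operatorname{Re}Y,\operatorname{Im}Y)$ is unitary. By (4.3), $\Sigma_{jk}$ is therefore unitarily equivalent to the block Toeplitz matrix with the $2\times2$ symbol $(R_{\pm j,\pm k})$. The norm of a block Toeplitz matrix is at most the supremum of the norm of its symbol, so (4.5) proves the theorem. ∎

We record two consequences. First, for fixed $j,k$, dominated convergence shows that
$$S^F_{jk}(x)\to S_{jk}(x)\quad\text{boundedly in }x. \tag{4.6}$$
Every finite matrix $(S_{jk}(x))_{j,k}$ is positive definite, because a nonzero rational function $\sum z_j/(u-j)$ cannot vanish on all of $x+\mathbb Z$.

Second, since $\rho_{kk}\to0$, we can fix $K$, independent of $g$, such that
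$$\|\Sigma_{kk}-I_{2g}\|\le1/2\qquad(K<k\le m). \tag{4.7}$$

## 5. Proof of Theorem 2

*Part (i).* We have $L_k(d)\ge c$, by integration over $|u-k|\le1/2$. It is therefore enough to prove
$$|\sigma_{n,k}^2-\sigma_k^2(d)|\le C\{k^{-2d}(k/n)^\beta+n^{-1-2d}\log n\}. \tag{5.1}$$
There are three errors.

Replacing $F(u)$ by $|u|^{-2d}$ costs at most
$$Cn^{-\beta}\int_{-n/2}^{n/2}|u|^{\beta-2d}h_k^2\le Cn^{-\beta}\Big\{k^{\beta-2d}+\int_{2k}^nu^{\beta-2d-2}du\Big\}.$$

Next, $\sin^{-2}y-y^{-2}$ is bounded on $|y|\le3\pi/4$. Replacing $h_k^2$ by $\sin^2(\pi u)/\{\pi(u-k)\}^2$ therefore costs at most
$$Cn^{-2}\int_{-n/2}^{n/2}|u|^{-2d}\min(1,u^2)\,du\le C(n^{-2}+n^{-1-2d}\log n).$$

Finally, the range $|u|>n/2$ contributes $O(n^{-1-2d})$ to $\sigma_k^2(d)$. Each of the three errors is within (5.1).

*Part (ii).* First let $0<d<1/2$, and put $a=2d$ and $w=2\pi k$. The Fourier transforms of $|y|^{a-1}$ and of the Fejér kernel give
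$$L_k(d)=\frac{w^a}{\Gamma(a)\cos\pi d}\operatorname{Re}\int_0^1(1-z)z^{a-1}e^{iwz}dz .$$
Deform the path to the vertical half-lines starting at 0 and 1. Since $e^{iw}=1$, the integral equals
$$e^{i\pi d}\{\Gamma(a)w^{-a}-i\Gamma(a+1)w^{-a-1}\}-\int_0^\infty y(1+iy)^{a-1}e^{-wy}dy.$$
Taking real parts gives (2.1).

For complex $d$, interpret the real part in $J_k$ as the average of $(1\pm iy/w)^{2d-1}$. Then $J_k$ is entire, $J_k(1/2)=1$, and $J_k=1+O(k^{-2})$ locally uniformly by Taylor's formula. The function $L_k$ is holomorphic on $-1/2<\operatorname{Re}d<3/2$, so (2.1) extends to this strip. Writing it as
$$L_k(d)-1=\frac{2d\sin\pi d-w^{2d-1}J_k(d)/\Gamma(2d)}{w\cos\pi d}$$
and applying l'Hôpital's rule gives $L_k(1/2)-1=\{2\log w+O(1)\}/(\pi w)$.

*Part (iii).* Symmetrizing the integral gives
$$\sigma_k^2(d)=\frac2{\pi^2}\int_0^\infty u^{-2d}\sin^2(\pi u)\kappa_k(u)\,du,\qquad \kappa_k(u)=\frac{u^2+k^2}{(u^2-k^2)^2}.$$
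The function $q(z)=(1+z)/(1-z)^2$ increases on $(0,1)$, and
$$\kappa_k(u)=k^{-2}q(u^2/k^2)=u^{-2}q(k^2/u^2).$$
Consequently $\kappa_k/\kappa_j$ is below $j^2/k^2$ on $(0,j)$, increases from $0$ to $\infty$ on $(j,k)$, and exceeds 1 on $(k,\infty)$.

Let $r(d)=\sigma_k^2(d)/\sigma_j^2(d)$, and suppose $r(d)\in[j^2/k^2,1]$. Then $\kappa_k-r\kappa_j$ changes sign exactly once, from negative to positive, at some point $u_0$. Its integral against $u^{-2d}\sin^2\pi u$ is zero. Hence
$$r'(d)\sigma_j^2(d)=-\frac4{\pi^2}\int_0^\infty\log(u/u_0)\,u^{-2d}\sin^2(\pi u)\{\kappa_k(u)-r\kappa_j(u)\}\,du<0.$$
It follows that $r$ takes each value in $[j^2/k^2,1]$ at most once.

By (2.1), $L_k(0)=1$ and $L_k(1)=2$, so $r(0)=1$ and $r(1)=j^2/k^2$. Thus $r$ stays in $[j^2/k^2,1]$ on $[0,1]$, and $r'<0$ there. ∎

## 6. Proof of Theorem 3

By passing to subsequences, we may assume that each of $g$ and $m$ is either constant or tends to infinity.

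### 6.1. The weights and the bias

Stirling's formula gives $\nu_k=\log(m/k)-1+O(m^{-1}\log m)$ and $\sum\nu_k^2\sim m$. Hence
$$|a_k|\le C\frac{\log(em/k)}m,\qquad \sum a_k^2\sim\frac1{4m},\qquad \sum|a_k|k^{-\gamma}\le Cm^{-\gamma}\quad(\gamma<1).$$
Comparison with integrals gives, for $\gamma<1$ and $\gamma\ne0$,
$$\sum a_kk^{-\gamma}\sim\frac{\gamma\,m^{-\gamma}}{2(1-\gamma)^2},\qquad \sum\frac{a_k}k\sim\frac{\log^2m}{4m},\qquad \sum\frac{a_k\log k}k\sim\frac{\log^3m}{12m}. \tag{6.1}$$

Theorem 2(i) now gives $d_n^\circ=\theta_m(d)+O(e_n)$. By Theorem 2(ii), $\log L_k(d)$ equals

- $d\tan(\pi d)/(\pi k)+O(k^{-1-c})$ if $|d|<1/2$;
- $\log k/(\pi^2k)+O(1/k)$ if $d=1/2$;
- $(1+o(1))(2\pi k)^{2d-2}/\{\Gamma(2d)|\cos\pi d|\}$ if $1/2<d<1$.

Together with (6.1) and $L_k(0)=1$, this proves part (ii).

Put $W_m=\sum_{j,k}|a_ja_k|\rho_{jk}^2$. The first term of $\rho_{jk}$ contributes $O(m^{\max(2d,1)-3}\log^6m)=o(1/m)$ to $W_m$. Also, $\sum|a_k|k^{2d-2}$ is $O(m^{2d-2})$ for $d>1/2$ and $O(m^{-1}\log^2m)$ otherwise. Thus, as $m\to\infty$,
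$$W_m+\Big(\sum|a_k|\rho_{kk}\Big)^2=o(m^{-1})+O(m^{4d-4}),\qquad \sum a_k^2\rho_{kk}=o(m^{-1}). \tag{6.2}$$
We write $\lambda_m=m^{-1}+m^{4d-4}$.

### 6.2. The variance

For $R\in L^2(-1/2,1/2)$ with Fourier coefficients $\hat R(\ell)$, put
$$[R]_g^2=\sum_{|\ell|<g}(1-|\ell|/g)|\hat R(\ell)|^2.$$
The seminorm $[R]_g$ increases to $\|R\|_2$ as $g\to\infty$, and $[1]_g=1$. Let $T_1=\sum a_k(Q_k-1)$. In the Gaussian case, (4.3) and Wick's formula give
$$v_n:=g\operatorname{Var}T_1=\sum_{j,k}a_ja_k\big([R_{jk}]_g^2+[R_{j,-k}]_g^2\big).$$

For fixed $m$ and $g\to\infty$, (4.6) implies $v_n\to V_m(d)$. Let $P$ be the diagonal matrix with entries $a_{|k|}/\sigma_{|k|}^2(d)$, for $1\le|k|\le m$. Since $S_{-j,-k}(x)=S_{jk}(-x)$,
$$2V_m(d)=\int_{-1/2}^{1/2}\operatorname{tr}\big\{(S^{1/2}PS^{1/2})^2\big\}\,dx .$$
This is positive because $S(x)$ is positive definite and $P\ne0$.

Now let $m\to\infty$. By (4.5) and (6.2), the terms with $j=k$ sum to $(1+o(1))/(4m)$. The others sum to $O(W_m)$, which is $o(1/m)$ when $d<3/4$.

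Suppose $d\ge3/4$, so that $g\to\infty$, and fix $\tau\in(0,1)$. The terms with $j\ne k$ and $\min(j,k)<\tau m$ contribute at most $o(1/m)+C\tau^{1/4}m^{4d-4}$.

For distinct signed indices with $\tau m\le|j|,|k|\le m$, the proof of Lemma 7 shows that
$$S^F_{jk}(x)=\sum_{u\in\Lambda_x,\ |u|\le\min(|j|,|k|)/2}F(u)h_j(u)h_k(u)+O(m^{-1-2d}\log m).$$
The remainder is $o(m^{-2})$. For fixed $u$, we have $jh_j(u)\to-\sin(\pi u)/\pi$ and $F(u)\to|u|^{-2d}$. After multiplication by $jk$, the summands are dominated by $C(1+|u|)^{-2d}$. Hence $jkS^F_{jk}\to\varphi$ in $L^2$, uniformly over these indices.

By (4.4), it follows that
$$[R_{j,\pm k}]_g^2=(jk)^{2d-2}\big(\|\varphi\|_2^2+o(1)\big)\qquad(\tau m\le j,k\le m,\ j\ne k).$$
Letting $\tau\downarrow0$, we obtain
$$v_n=\frac1{4m}+2\|\varphi\|_2^2\Big(\sum a_kk^{2d-2}\Big)^2+o(\lambda_m).$$

By (6.1), $v_n$ has the asymptotic behaviour stated for $V_m(d)$ in part (iii), along every admissible sequence. For each $m$, we may choose $n,g\ge m^2$ so large that $|v_n/V_m(d)-1|<1/m$. This proves part (iii). In all cases,
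$$v_n\sim V_m(d)\asymp\lambda_m,\qquad s_n^2\asymp\lambda_m/g. \tag{6.3}$$

### 6.3. The Gaussian case

Put $T=\hat d-d_n^\circ=\sum a_k\log Q_k$. We use the following standard form of Gebelein's inequality (cf. Arcones, 1994). Let $U,U'$ be jointly Gaussian standard vectors, and let $\phi,\chi$ be even square-integrable functions. Then
$$|\operatorname{Cov}(\phi(U),\chi(U'))|\le\|EUU'^\top\|^2\{\operatorname{Var}\phi(U)\operatorname{Var}\chi(U')\}^{1/2}. \tag{6.4}$$
Indeed, rotations make $EUU'^\top$ diagonal, and the Hermite expansions of the centred functions start in degree at least two. By (4.7), the inequality applies to the $Z_k$ with $k>K$, at the cost of a constant factor.

**Moments.** We can write $Q_k=\sum_{i=1}^{2g}p_i\chi_i^2$, with independent $\chi_i^2$ on one degree of freedom, $\sum p_i=1$ and $0\le p_i\le C/g$. Thus $\|Q_k-1\|_8\le Cg^{-1/2}$. The inequalities $\sum p_i\log\chi_i^2\le\log Q_k\le Q_k$ give $\|\log Q_k\|_4\le C$.

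Since $|\log y-y+1|\le C(y-1)^2(1+|\log y|)$, the remainder $r_k=\log Q_k-Q_k+1$ satisfies
$$\|r_k\|_2\le C/g\qquad(1\le k\le m). \tag{6.5}$$

**The mean.** We claim that
$$|E\log Q_k-\psi(g)+\log g|\le C\rho_{kk}/g.$$
For $k\le K$, this follows from (6.5) and $|\psi(g)-\log g|\le1/g$.

For $k>K$, write $Q_k$ in law as the product of $\chi^2_{2g}/2g$ and $U^\top\Sigma_{kk}U$, where $U$ is independent of the first factor and uniform on the unit sphere. The logarithm of the first factor has mean $\psi(g)-\log g$. The second factor is at least $1/2$, has mean 1, and has variance
$$\frac{2\operatorname{tr}(\Sigma_{kk}-I)^2}{2g(2g+2)}\le\frac{C\rho_{kk}^2}g.$$
Taylor's formula proves the claim.

As $\sum a_k=0$, we get $|ET|\le Cg^{-1}\sum|a_k|\rho_{kk}$. By (6.2), (6.3) and (A3), this is $o(s_n)$.

**The case $g\to\infty$.** We have $T=T_1+\sum a_kr_k$. Bound the first $K$ remainders by (6.5), and the covariances of the others by (6.4) and Theorem 1. This gives
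$$\operatorname{Var}\Big(\sum a_kr_k\Big)\le Cg^{-2}\Big(\sum a_k^2+W_m\Big)\le Cg^{-2}\lambda_m=o(s_n^2).$$

Let $\Sigma=(\Sigma_{jk})$ and $\mathbf a=\operatorname{diag}(a_kI_{2g})$. In law, $T_1=\sum\mu_i(\chi_i^2-1)$, where the $\mu_i$ are the eigenvalues of $\Sigma^{1/2}\mathbf a\Sigma^{1/2}/2g$. They satisfy
$$\max|\mu_i|\le\frac{\big\||\mathbf a|^{1/2}\Sigma|\mathbf a|^{1/2}\big\|}{2g}\le\frac1{2g}\Big(\sum_{j,k}|a_ja_k|\,\|\Sigma_{jk}\|^2\Big)^{1/2}\le\frac{C\lambda_m^{1/2}}g=o(s_n).$$
Also, $2\sum\mu_i^2=v_n/g\sim s_n^2$. Lyapunov's theorem gives $T_1/s_n\Rightarrow N(0,1)$, and part (i) follows in this case.

**The case of constant $g$.** Here $m\to\infty$ and $d<3/4$. We use Bartlett's comparison with the periodogram of the innovations.

The law of $\hat d$ depends only on $f$, so we may take $A=\sqrt{2\pi f}$. Let $Z_k^0$ and $Q_k^0$ be computed from the series $\{\epsilon_t\}$. The $Z_k^0$ are independent standard Gaussian vectors. The cross-covariances of the two sets of Fourier coefficients are given by (4.3), with $\sqrt F$ in place of $F$.

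Lemma 7 applies to $\sqrt F$ with $\gamma=d/2$. For $j\le k$, its bound is at most $Ck^{-1}\log(2k)\max(j^{-d},k^{-d})$. Both $\sigma_{n,j}$ and $\sigma_{n,k}$ exceed $c\min(j^{-d},k^{-d})$, and $\sqrt{F(k)}/\sigma_{n,k}=1+O(\rho_{kk})$. As in Section 4, we conclude that
$$\|EZ_jZ_k^{0\top}-\delta_{jk}I_{2g}\|\le C\rho_{jk}\qquad(1\le j,k\le m).$$

In particular, $E|Z_k-Z_k^0|^2\le C\rho_{kk}$. Hence $\Delta_k=\log Q_k-\log Q_k^0$ tends to zero in probability as $k\to\infty$, uniformly in $n$. It is bounded in $L^4$, so it also tends to zero in $L^2$. By (6.4) and (6.2),
$$\operatorname{Var}\Big(\sum a_k\Delta_k\Big)\le C\Big(\sum_{k\le K}a_k^2+\sum a_k^2E\Delta_k^2+W_m\Big)=o(1/m).$$

The variables $\log Q_k^0$ are i.i.d. with variance $\psi'(g)$, and $\max a_k^2=o(\sum a_k^2)$. Lindeberg's theorem, applied to $\sum a_k\log Q_k^0$, completes the Gaussian case.

### 6.4. Non-Gaussian innovations

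We use Lindeberg's replacement method for smooth functions of independent variables (see Chatterjee, 2006). The singularity of the logarithm is controlled by a small-ball estimate, for which two epochs suffice.

**The coefficients.** Write $Z_k=\sum_tw_{k,t}\epsilon_t$ with $w_{k,t}\in\mathbb R^{2g}$. Then
$$\sum_t|w_{k,t}|^2=2g,\qquad \sum_tw_{j,t}w_{k,t}^\top=\Sigma_{jk}.$$
Fold the integral (4.2) onto $(-1/2,1/2)$ and apply Bessel's inequality. This gives
$$\sum_{\ell\in\mathbb Z}|c_k(t-\ell n)|^2\le\frac1n\sup_x\Big(\sum_{u\in\Lambda_x}|\alpha(u)h_k(u)|\Big)^2 .$$
By (4.1), the inner sum is at most
$$C\sum_{u\in\Lambda_x}\frac{(1+|u|)^{-d}}{1+|u-k|}\le C\max(k^{-d},n^{-d})\log n.$$
Therefore, for a constant $C_0\ge1$ and whatever the value of $g$,
$$\sup_t|w_{k,t}|\le\eta_k:=C_0n^{-1/2}(n/k)^{d_-}\log n .$$
Put
$$\delta_n=\Big(\sum_{k\le m}\eta_k^2\Big)^{1/2}\le C(m/n)^{1/2-d_-}\log n .$$
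Then $\delta_n\to0$, and $\sqrt m\sum|a_k|\eta_k\le C\delta_n$ by the Cauchy–Schwarz inequality.

**Small balls.** Let $\xi=(\xi_t)$ be independent variables, each of whose laws is a mixture of the law of $\epsilon_t$ and $N(0,1)$. From now on, $Z_k$ and $Q_k$ are computed from $\xi$. We write $\xi^{t\to y}$ for $\xi$ with coordinate $t$ replaced by $y$. Put $\tilde Q_k=\max(Q_k,\eta_k^2)$.

**Lemma 8.** *If $g\ge2$, then, uniformly in the mixtures and in $k\le m$,*
$$P(Q_k\le r^2)\le Cr^4\quad(r\ge\eta_k),\qquad E\tilde Q_k^{-3/2}\le C,\qquad E\tilde Q_k^{-2}\le C\log n .$$
*The same bounds hold for $\xi^{t\to y}$, uniformly in $t$ and $y$.*

*Proof.* It suffices to treat $\xi^{t\to y}$. Consider the four coordinates of $Z_k$ that belong to two consecutive epochs.

Before $\xi_t$ is frozen, their covariance matrix is at least $cI_4$. For $k>K$, this is (4.7). For $k\le K$, (4.6) shows that the matrix converges to a real form of a block Toeplitz matrix whose symbol is positive definite almost everywhere. Freezing $\xi_t$ changes the matrix by at most $\eta_k^2\to0$ in norm.

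The moment assumptions provide $z_0>0$ such that $|Ee^{iz\xi_{t'}}|\le e^{-z^2/4}$ for all $t'$ and $|z|\le z_0$. So the characteristic function of our four-dimensional vector $U$ is bounded in modulus by $e^{-c|z|^2}$ on $|z|\le z_0/\eta_k$.

Esseen's (1966) concentration inequality states that, for any random vector $U$ in $\mathbb R^4$ and any $R>0$,
$$\sup_vP(|U-v|\le R)\le CR^4\int_{|z|\le1/R}|Ee^{i\langle z,U\rangle}|\,dz .$$
Taking $R=r\max(\sqrt{12},1/z_0)$ gives $P(|U|^2\le12r^2)\le Cr^4$ for $r\ge\eta_k$.

Now form $\lfloor g/2\rfloor\ge g/3$ disjoint pairs of consecutive epochs. If $|Z_k|^2\le2gr^2$, at least half of the corresponding vectors have squared norm at most $12r^2$. Markov's inequality, applied to their number, gives the first bound. The other two follow by integration, since $\eta_k\ge n^{-1/2}$. ∎

**Smoothing.** Choose a smooth function $\phi$ on $[0,\infty)$ that is constant on $[0,1/2]$ and equals $\log y$ for $y\ge1$. Put
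$$H(\xi)=s_n^{-1}\sum_ka_k\{\phi(Q_k/\eta_k^2)+\log\eta_k^2\}.$$
By Lemma 8, $H=s_n^{-1}\sum a_k\log Q_k$ outside an event of probability at most $C\sum\eta_k^4\to0$.

As a function of $Z_k$, the expression in braces has $q$-th derivative along a vector $w$ bounded by $C|w|^q(g\tilde Q_k)^{-q/2}$, for $q=1,2,3$. The constant does not depend on the dimension. Let $\partial_t$ denote differentiation in $\xi_t$. Since $s_n^{-1}\le C\sqrt{gm}$,
$$|\partial_t^qH|\le Cg^{(1-q)/2}\sqrt m\sum_k|a_k||w_{k,t}|^q\tilde Q_k^{-q/2}.$$
We have $\sum_t|w_{k,t}|^q\le2g\eta_k^{q-2}$ for $q\ge2$. Lemma 8 and Minkowski's inequality therefore give
$$\big\|\sup_t|\partial_tH|\big\|_3\le C\delta_n,\qquad \sum_tE(\partial_t^2H)^2\le C\delta_n^2\log n,\qquad \sum_t\sup_yE|\partial_t^3H(\xi^{t\to y})|\le C\delta_n. \tag{6.6}$$

For the first derivatives we also use the covariance structure:
$$\sum_t(\partial_tH)^2\le Cm\sum_{j,k}|a_ja_k|\,\|\Sigma_{jk}\|\,(\tilde Q_j\tilde Q_k)^{-1/2}.$$
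Now $\sum_{j,k\le m}\rho_{jk}\le C(m\log m+m^{\max(2d,1)})$. Theorem 1 and Lemma 8 thus yield
$$\Big\|\sum_t(\partial_tH)^2\Big\|_{3/2}\le CB_n,\qquad B_n=m^{\max(2d-1,0)}\log^3n. \tag{6.7}$$
Assumption (A3) ensures that $\delta_nB_n\to0$.

**Replacement.** Let $\zeta_t$ be independent standard normal variables, independent of $\epsilon$. Fix an integer $L$ and $p\in[0,1]$. For $|t|\le L$, independently let $\xi_t=\epsilon_t$ with probability $p$, and $\xi_t=\zeta_t$ otherwise. For $|t|>L$, let $\xi_t=\zeta_t$. For fixed real $z$,
$$\frac{d}{dp}Ee^{izH(\xi)}=\sum_{|t|\le L}E\Psi_t,\qquad \Psi_t=E\big[e^{izH(\xi^{t\to\epsilon'})}-e^{izH(\xi^{t\to\zeta'})}\,\big|\,\xi\big],$$
where $\epsilon',\zeta'$ are copies of $\epsilon_t,\zeta_t$ independent of $\xi$.

The variable $\Psi_t$ does not depend on $\xi_t$, and $P(|\xi_t|\le2)\ge3/4$. Hence
$$E|\Psi_t|\le\tfrac43E\big[|\Psi_t|\mathbf 1_{\{|\xi_t|\le2\}}\big].$$
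On the event $\{|\xi_t|\le2\}$, expand around $\xi$. For $y\in\{\epsilon',\zeta'\}$ and $h=y-\xi_t$,
$$H(\xi^{t\to y})=H+h\,\partial_tH+\tfrac12h^2\partial_t^2H+\varrho,\qquad |\varrho|\le(2+|y|)^2\int_{|v|\le2+|y|}|\partial_t^3H(\xi^{t\to v})|\,dv.$$
Consequently $e^{izH(\xi^{t\to y})}$ differs from its second-order Taylor polynomial in $h$ by at most
$$C_z\big\{|\varrho|+|h|^3|\partial_tH|^3+|h|^3|\partial_tH\,\partial_t^2H|+h^4(\partial_t^2H)^2\big\}.$$

That polynomial has the same conditional mean for $y=\epsilon'$ and $y=\zeta'$. The conditional fourth moments of $h$ are bounded on the event considered. Summing over $t$ and using (6.6), (6.7) and Hölder's inequality, we get
$$\sum_tE|\Psi_t|\le C_z\big\{\delta_n+\delta_nB_n+\delta_n(B_n\log n)^{1/2}+\delta_n^2\log n\big\}\to0,$$
uniformly in $p$ and $L$.

Integrate over $p$, and let $L\to\infty$ for fixed $n$, using the $L^2$ convergence of the $Z_k$. This shows that $Ee^{izH(\epsilon)}-Ee^{izH(\zeta)}\to0$. Part (i) now follows from the Gaussian case. ∎

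## 7. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The second term of $e_n$ is $o(1/m)$, whereas $|\theta_m(d)-d|\ge c/m$ for large $m$. By (3.1) and Theorem 3,
$$d_n^\circ-d=(1+o(1))\{\theta_m(d)-d\}+o(s_n),\qquad s_n^2\sim\frac{\psi'(g)}{4m}\asymp\frac1{gm}.$$
By Theorem 3(i), the stated convergence holds if and only if $gm\{\theta_m(d)-d\}^2\to0$. Theorem 3(ii) turns this into the three stated conditions. ∎

*Proof of Theorem 5.* Since $\sum a_k=0$,
$$\theta_m'(d)=\frac1m\sum_{j<k}(a_k-a_j)\,\frac{\partial}{\partial d}\log\frac{\sigma_k^2(d)}{\sigma_j^2(d)} .$$
The weights decrease strictly. By Theorem 2(iii), $\theta_m'>0$ on $[0,1]$.

On every compact subset of the strip $-1/2<\operatorname{Re}d<1$, we have $|L_k(d)-1|\le Ck^{-c}$ for some $c\in(0,1)$. Away from $d=1/2$ this follows from (2.1), and near $1/2$ from the maximum principle. On compact real subintervals, the $L_k$ are also bounded below, uniformly in $k$. Cauchy's estimates then show that the first two derivatives of $\log L_k$ are $O(k^{-c})$ there. Hence
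$$\theta_m'=1+O(m^{-c}),\qquad \theta_m''=O(m^{-c}),$$
locally uniformly on $(-1/2,1)$.

Pass to a subsequence on which $m$ is constant or tends to infinity. In either case, a fixed neighbourhood of the true $d$ is eventually contained in $\mathcal I_m$, and on it $c\le\theta_m'\le C$ and $|\theta_m''|\le C$.

By Theorem 3, $\hat d-\theta_m(d)=O_P(s_n+e_n)=o_P(1)$. With probability tending to one, $\tilde d$ therefore lies in this neighbourhood. The mean value theorem gives
$$\theta_m'(d)(\tilde d-d)=(1+o_P(1))\{\hat d-\theta_m(d)\}.$$
Both assertions about $\tilde d$ follow from Theorem 3. ∎

*Sharpness of the second term of $e_n$.* Let $d\ne0$ and $m\to\infty$. Compare $f_\star=1$ with $f_\star=1+\chi$, where $\chi\ge0$ is smooth, even, nonzero and supported in $1\le|\omega|\le2$. Both models satisfy (A2) with $\beta=2$. By the Riemann–Lebesgue lemma, their values of $\sigma_{n,k}^2$ differ by
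$$\int_{-n/2}^{n/2}|u|^{-2d}\chi(2\pi u/n)h_k(u)^2\,du=(c_\chi+o(1))\,n^{-1-2d},\qquad c_\chi>0,$$
uniformly in $k\le m$. By (4.4), their centrings $d_n^\circ$ differ by
$$(c_\chi+o(1))\,n^{-1-2d}\sum a_kk^{2d}.$$
By (6.1), this has exact order $m^{2d}n^{-1-2d}$. No function of $(d,m,n)$ alone can approximate both centrings to a smaller order. ∎
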